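\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm,fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\numberwithin{equation}{section}
\numberwithin{definition}{section}
\newcommand{\F}{\mathbb{F}}\newcommand{\R}{\mathbb{R}}\newcommand{\CC}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}\newcommand{\Em}{\mathbb{E}_m}
\newcommand{\ba}{\mathbf{a}}\newcommand{\bb}{\mathbf{b}}\newcommand{\bd}{\mathbf{d}}
\newcommand{\be}{\mathbf{e}}\newcommand{\bh}{\mathbf{h}}\newcommand{\bx}{\mathbf{x}}
\newcommand{\bz}{\mathbf{z}}\newcommand{\bzeta}{\boldsymbol{\zeta}}
\newcommand{\bchi}{\boldsymbol{\chi}}\newcommand{\bl}{\boldsymbol{\lambda}}
\DeclareMathOperator{\re}{Re}\DeclareMathOperator{\im}{Im}\DeclareMathOperator{\dist}{dist}

\begin{document}
\title{Sharp Weight Ranges for the Reweighted Wirtinger Flow Loss}
\author{Claude}
\date{Autonomous unpublished manuscript}
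\maketitle

\begin{abstract}
Reweighted Wirtinger flow (RWF) treats phase retrieval as a series of weighted least-squares problems, and its analysis allows weights between $1$ and $10/9$. We determine how far this range can be widened before spurious local minima appear. The signal is fixed and has length $n$, the $m$ measurements are Gaussian and noiseless, $m/n$ exceeds a large constant, and the weights are the worst ones in $[1,\kappa]$. The complex case has three regimes. For $\kappa<\kappa_0=1+\pi/(2\sqrt2-\arccos\frac13)\approx2.967$, $O(n)$ measurements exclude spurious minima for all weights at once. For $\kappa_0<\kappa<3+\sqrt2$ there is a sharp threshold at $m=\beta(\kappa)\,n\log n$, with $\beta$ explicit. For $\kappa>3+\sqrt2$, two-valued weights create a spurious minimum however large $m$ is. In the real case the threshold is $\frac\kappa4n\log n$ and the last regime starts at $\kappa\approx4.829$. With enough measurements, the largest ratio tolerated in a small ball of relative radius $r$ around the signal has order $r^{-3}$.\\
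$\mathbf{keywords}$:~~Phase retrieval~~Wirtinger flow~~Reweighting~~Spurious local minima~~Lower bounds
\end{abstract}

\section{Introduction}
\subsection{Phase retrieval problem}
An optical detector records intensities but not phases. The phase retrieval problem is to find a signal $\bx\in\F^n$, where $\F=\R$ or $\CC$, from
\[
y_i=|\ba_i^*\bx|^2,\qquad i=1,\dots,m .
\]
A global phase cannot be recovered, so errors are measured by $\dist(\bz,\bx)=\min_{s\in\F,\,|s|=1}\|\bz-s\bx\|$. We study the weighted loss
\begin{equation}\label{loss}
f_\omega(\bz)=\frac1{2m}\sum_{i=1}^m\omega_i\big(|\ba_i^*\bz|^2-y_i\big)^2,\qquad 1\le\omega_i\le\kappa .
\end{equation}
The signal is a global minimizer for every $\omega$. The question is how large $\kappa$ can be before some choice of weights creates another local minimizer.

\subsection{Prior art}
Wirtinger flow \cite{CLS} minimizes the unweighted loss by gradient descent from a spectral initialization. It uses $O(n\log n)$ Gaussian measurements, and its truncated version \cite{CC} uses $O(n)$. The RWF method of Yuan and Wang \cite{YW} applies gradient descent to a series of losses \eqref{loss}, with weights
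\begin{equation}\label{rule}
\omega_i=1\big/\big(\,\big||\ba_i^*\bz|^2-y_i\big|+\eta_i\big)
\end{equation}
computed at the previous iterate. They state geometric convergence when $\eta_i=0.9$ and all residuals are below $0.1$, so that $1\le\omega_i\le10/9$. Their argument takes place in the ball $\dist(\bz,\bx)\le\|\bx\|/8$ with $m\ge Cn\log n$, and it uses the weights through these two bounds.

For equal weights, Sun, Qu and Wright \cite{SQW} excluded spurious local minima with $O(n\log^3n)$ measurements. Cai, Huang, Li and Wang \cite{CHLW} reduced this to $O(n\log n)$. McRae \cite{McR} recovered that bound from a deterministic criterion and recorded the optimal sample size as open. Inserting the bounds $1\le\omega_i\le\kappa$ into his Theorem~1 covers $\kappa<9/8$ over $\CC$ and $\kappa<4/3$ over $\R$, with $O(n\log n)$ measurements. We know of no wider range. On the negative side, Liu, Wang and Wu \cite{LWW} showed that one-point convexity of the real loss fails near $\bx$ when $m=o(n\log n)$. They perturb $\bx$ along the measurement vector with the largest intensity. We borrow this perturbation and turn it into a local minimizer.

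Cheng and Ge \cite{CG} showed that reweighting can create spurious minima in matrix completion. Zhang, Sojoudi and Lavaei \cite{ZSL} found the sharp restricted isometry constant for rank-one matrix sensing, but Gaussian phase retrieval has no such isometry when $m$ is nearly linear in $n$.

\subsection{Results in this paper}
We examine the three quantities in the analysis of \cite{YW}: the ratio $10/9$, the sample size $n\log n$ and the radius $1/8$. For complex Gaussian measurements, large $m/n$ and worst-case weights, the absence of spurious minima extends as follows.
\begin{itemize}
\item The ball can be replaced by the whole space for every ratio below $3+\sqrt2$, and for no ratio above it.
\item The factor $\log n$ can be removed for every ratio below $\kappa_0\approx2.967$. Above $\kappa_0$ it is necessary, even inside the ball.
\item Inside the ball the ratio can be as large as $2560$, with a sharp number of measurements. In a small ball of radius $r$ it cannot exceed a constant times $r^{-3}$.
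\end{itemize}
Section 2 states the theorems and describes the bad weights. Section 3 evaluates the constants and Section 4 concludes. All proofs are in the Appendix.

Bold letters are vectors, $(\cdot)^*$ is the conjugate transpose, $j=\sqrt{-1}$, and $t_\pm=\max(\pm t,0)$. We put $q=1$ for $\F=\R$ and $q=2$ for $\F=\CC$. Throughout, $n\ge2$, $\bx$ is a fixed unit vector, and the $\ba_i$ are independent standard Gaussian vectors in $\F^n$ with $\E\ba_i\ba_i^*=I$. The weights may depend on $\bx$ and on all the $\ba_i$.

\section{Limits of Reweighting}
\subsection{Critical ratios}
\begin{definition}
A point $\bz$ with $\dist(\bz,\bx)>0$ is \emph{spurious} for $f_\omega$ if the gradient vanishes there and the Hessian in real coordinates is positive semidefinite. A \emph{trap} is a local minimizer with $f_\omega(\bz)>0$.
\end{definition}
Every trap is spurious. Our upper bounds exclude all spurious points, and our examples are traps.

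Let $c>0$ satisfy $c^2=1+q-\sqrt{q^2+2q}$, so that $c^2$ is the smaller root of $(1-t)^2=2qt$. For a standard Gaussian $\bb\in\F^2$ put $\xi=(|b_1|^2-|b_2|^2)/\|\bb\|^2$. This variable is independent of $\|\bb\|$ and has density proportional to $(1-s^2)^{q/2-1}$ on $(-1,1)$. Define
\begin{equation}\label{k1}
\kappa_1=1+\frac{\E\xi^2-c^2}{\E(c^2-\xi^2)_+}.
\end{equation}
Over $\CC$ we have $c=\sqrt2-1$ and $\kappa_1=1+(1-3c^2)/(2c^3)=3+\sqrt2$. Over $\R$ we have $\kappa_1=1+\pi t/(\sqrt{1-t^2}-t\arccos t)$ with $t=2\sqrt3-3$.

For $0<\theta\le\pi/2$ put
\[
A_\theta=1+\frac{\kappa-1}{\pi}(\theta-\sin\theta),\qquad B_\theta=1+\frac{\kappa-1}{\pi}(\theta+\sin\theta),
\]
and define
\begin{equation}\label{beta}
\beta(\kappa)=\frac\kappa4\quad(\F=\R),\qquad
\beta(\kappa)=\kappa\sup_{0<\theta\le\pi/2}\frac{(B_\theta-2A_\theta)_+}{(B_\theta-A_\theta)^2}\quad(\F=\CC),
\end{equation}
with $\beta(1)=0$ over $\CC$. The quantity $B_\theta-2A_\theta=\frac{\kappa-1}\pi(3\sin\theta-\theta)-1$ is largest at $\cos\theta=1/3$. Hence, over $\CC$, $\beta(\kappa)>0$ exactly when $\kappa$ exceeds
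\begin{equation}\label{k0}
\kappa_0=1+\frac{\pi}{2\sqrt2-\arccos(1/3)} .
\end{equation}

\subsection{Sharp thresholds}
In the three theorems, $C$ is a sufficiently large constant depending only on $\kappa$ and on $\varepsilon$ where it appears.

\begin{theorem}[Lower bounds]\label{low}
(i) Let $\kappa>\kappa_1$ and $m\ge Cn$. With probability at least $1-C/m$ there are weights $\omega\in\{1,\kappa\}^m$ for which $f_\omega$ has a trap with $\dist(\bz,\bx)\ge1$.

(ii) Let $\kappa\ge1$, $0<\varepsilon<\beta(\kappa)$ and $Cn\le m\le(\beta(\kappa)-\varepsilon)\,n\log n$. With probability at least $1-C/m$ there are weights $\omega\in\{1,\kappa\}^m$ for which $f_\omega$ has a trap with $\dist(\bz,\bx)\le C\sqrt m/n$.
\end{theorem}

\begin{theorem}[Matching upper bound]\label{up}
Let $1\le\kappa<\kappa_1$, $\varepsilon>0$ and
\begin{equation}\label{size}
m\ge\max\big\{Cn,\ (\beta(\kappa)+\varepsilon)\,n\log n\big\}.
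\end{equation}
With probability at least $1-Cm^{-1/C}$, no $f_\omega$ with $\omega\in[1,\kappa]^m$ has a spurious point. If $\F=\CC$ and $\kappa<\kappa_0$, then $m\ge Cn$ suffices and the probability is at least $1-C/m$.
\end{theorem}

\begin{theorem}[Radius]\label{rad}
(i) Let $0<r\le1/8$, $1\le\kappa\le5r^{-3}$ and $\varepsilon>0$, and assume \eqref{size}. With probability at least $1-Cm^{-1/C}$, no $f_\omega$ with $\omega\in[1,\kappa]^m$ has a spurious point with $\dist(\bz,\bx)\le r$.

(ii) There is an absolute constant $C_0$ with the following property. If $\kappa\ge C_0$ and $m\ge Cn$, then with probability at least $1-C/m$ there are weights $\omega\in\{1,\kappa\}^m$ for which $f_\omega$ has a trap with $\dist(\bz,\bx)\le C_0\kappa^{-1/3}$.
\end{theorem}

\subsection{Weights that create traps}
For Theorem \ref{low}(i), fix a unit vector $\be\perp\bx$. Give weight $\kappa$ to the measurements for which $|\ba_i^*\bx|$ and $|\ba_i^*\be|$ are comparable. These measurements separate $\bx$ from $\be$ poorly, and stressing them turns the saddle in direction $\be$ into a well.

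The trap in Theorem \ref{low}(ii) reverses the phase of one bright measurement. Suppose $y_k\approx Lm/n$, and move $\bz$ away from $\bx$ so that $\ba_k^*\bz=(1+s)\ba_k^*\bx$. After rescaling, the loss tends to
\begin{equation}\label{hat}
\Psi(s)=\tfrac12\kappa L\big(|1+s|^2-1\big)^2+A(\re s)^2+B(\im s)^2 ,
\end{equation}
where the last two terms come from the other measurements. Over $\CC$ the first term has a circular valley. Equal weights give $A=B$, and the wrong phase slides back around the circle. Unequal weights can make $B>2A$, and for large $L$ this blocks the way. The ratio $\kappa_0$ is the point at which this becomes possible. A condition number $2$ plays a similar role in rank-two synchronization \cite{RW}.

These examples concern worst-case weights. Each trap $\bz$ is a fixed point of RWF for suitable parameters: take $\eta_i=K/\omega_i-\big||\ba_i^*\bz|^2-y_i\big|$ in \eqref{rule}, with $K$ large. We do not claim that the constant choice $\eta_i=0.9$ produces them. They limit any guarantee that rests only on the range of the weights and the distance to the signal.

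\section{Numerical values}
Formulas \eqref{k1} and \eqref{k0} give $\kappa_0\approx2.967$ and $\kappa_1\approx4.414$ over $\CC$, and $\kappa_1\approx4.829$ over $\R$. The table evaluates \eqref{beta}. No simulation is involved.
\begin{center}
\begin{tabular}{c|ccccccc}
$\kappa$&$10/9$&$2$&$3$&$3.5$&$4$&$3+\sqrt2$&$10$\\\hline
$\beta(\kappa)$, complex&$0$&$0$&$0.04$&$0.44$&$0.71$&$0.88$&$2.45$\\
$\beta(\kappa)$, real&$0.28$&$0.50$&$0.75$&$0.88$&$1.00$&$1.10$&$2.50$
\end{tabular}
\end{center}
The last two columns are thresholds for the ball of radius $1/8$, by Theorems \ref{low}(ii) and \ref{rad}(i). At the ratio $10/9$ of \cite{YW}, the logarithm is unnecessary over $\CC$, while the real threshold is $\frac5{18}n\log n$.

\section{Conclusion}
For noiseless Gaussian measurements, large $m/n$ and worst-case weights, two constructions account for the thresholds of the weighted loss. Over $\CC$ they give the critical ratios $\kappa_0$ and $3+\sqrt2$. We have not decided the global landscape at $\kappa=\kappa_1$, or whether $O(n)$ complex measurements suffice at $\kappa=\kappa_0$. The theorems concern critical points and give no convergence rate. The constant $C$ is not explicit, so they do not address the small ratios $m/n$ tested in \cite{YW}.

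\section{Appendix}
\subsection{Preliminaries}
Write $u_i=\ba_i^*\bx$, $v_i=\ba_i^*\bz$, $\alpha=m/n$ and $M=\alpha^{1/20}$. The average over $i$ is $\Em$, and $L^p$ norms refer to this average. The Wirtinger gradient and half the second derivative in direction $\bd$ are
\[
\nabla f_\omega=\Em\,\omega(|v|^2-|u|^2)v\,\ba,\qquad
H(\bd)=\Em\,\omega\big[(|v|^2-|u|^2)|\ba^*\bd|^2+2\big(\re(\bar v\,\ba^*\bd)\big)^2\big].
\]
Put $P=I-\bx\bx^*$, and let $\Pi$ project onto a fixed two-dimensional subspace of $\F^n$ containing $\bx$. Put $\phi(t)=t+(\kappa-1)t_+$. This function is increasing and positively homogeneous, and $\omega_it\le\phi(t)$.

\begin{lemma}\label{event}
There is an absolute constant $C$ such that, for $\alpha\ge C$, the following hold with probability at least $1-C/m$.
\begin{itemize}
\item[(E1)] $\big|\,\|\sum_{i\in S}\lambda_i\ba_i\|-\sqrt n\,\big|\le C\sqrt{|S|\log(em/|S|)}$ for all nonempty $S$ and all unit $\bl\in\F^S$.
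\item[(E2)] $|\Em e^{j\re(\ba^*\bd)}-e^{-\|\bd\|^2/(2q)}|\le1/M$ for all $\|\bd\|\le M$.
\item[(E3)] $\Em\min(|\ba^*\bd|,M)^6\le C$ for all $\|\bd\|\le1$.
\item[(E4)] $\Em\exp(\|\Pi\ba\|^2/5)\le2$.
\end{itemize}
\end{lemma}
\begin{proof}
With probability at least $1-2e^{-t^2}$, an $n\times k$ Gaussian matrix maps every unit vector to one of length $\sqrt n\pm C(\sqrt k+t)$ \cite[Theorem 4.6.1]{V}. The same net argument applies over $\CC$. Taking $t^2=3k\log(em/k)$ and a union bound over $S$ gives (E1).

Let $\varphi$ be $K$-Lipschitz. The process $\Em\varphi(\ba^*\bd)-\E\varphi(\ba^*\bd)$ vanishes at $\bd=0$, and its increments have subgaussian norm at most $CK\|\bd-\bd'\|/\sqrt m$. By Dudley's tail bound \cite[Theorem 8.1.6]{V}, with probability at least $1-2/m$ its modulus on the unit ball is at most $CK\sqrt{(n+\log m)/m}\le CK\alpha^{-1/3}$. Apply this to $\cos(M\re\cdot)$ and $\sin(M\re\cdot)$ with $K=M$ to get (E2), and to $\min(|\cdot|,M)^6$ with $K=6M^5$ to get (E3).

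The summands in (E4) have mean at most $5/3$ and finite variance, so Chebyshev's inequality applies.
\end{proof}

A \emph{regular sequence} is a deterministic sequence of instances that satisfy (E1)--(E4) and have $\alpha\to\infty$. The dimension may vary, while $\kappa$ is fixed. A conclusion that holds eventually along every regular sequence holds for all instances satisfying (E1)--(E4) with $\alpha$ large enough, since counterexamples would form a regular sequence. The same is true if further conditions are imposed on the instances. All limits below are along a regular sequence, and we pass to subsequences when needed.

For a unit vector $\bd$ put $T(\bd)=\{i:|\ba_i^*\bd|>M\}$. Call $S$ \emph{small} if $|S|\le8n/M^2$.

\begin{lemma}\label{basic}
Along a regular sequence the following hold.

(a) Eventually $|T(\bd)|\le4n/M^2$ for every unit $\bd$.

(b) If $S$ is small and nonempty, and $U$ has rows $\ba_i^*/\sqrt n$ for $i\in S$, then $\|UU^*-I\|\to0$ and $\|U\bx\|\to0$, uniformly in $S$.

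(c) If $V$ has a fixed number of columns and $V^*V\to\Sigma$, the empirical law of $V^*\ba_i$ tends weakly to the centered Gaussian law over $\F$ with covariance $\Sigma$. This remains true after deleting $o(m)$ indices.
\end{lemma}
\begin{proof}
By (E1), $M^2|T|\le2n+C|T|\log(em/|T|)$ for $T=T(\bd)$. If $|T|>4n/M^2$, the logarithm is at most $\log(e\alpha M^2)=o(M^2)$, which is a contradiction.

A small set has $|S|\log(em/|S|)=o(n)$, so (E1) gives the first part of (b). Jensen's inequality and (E4) give $\sum_{i\in S}|u_i|^2\le5|S|\log(2m/|S|)=o(n)$, which is the second part.

Part (c) follows from (E2) and L\'evy's continuity theorem.
\end{proof}

We apply (c) to functions that are continuous almost everywhere for the limit law. Their averages converge if the summands are bounded in some $L^p$ with $p>1$. If only the negative parts are so bounded, the lower limit is at least the Gaussian expectation (Fatou's lemma).

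The last preliminary lemma transfers a well from a limit function to the sample.

\begin{lemma}\label{well}
Let $F$ be continuous on a closed Euclidean half-space $\mathcal D$, and let $\Omega\subset\mathcal D$ be compact with $F>0$ on $\Omega$. Suppose $o\in\Omega$ and $F>F(o)$ on the boundary of $\Omega$ relative to $\mathcal D$. Let $F_m$ be continuous functions on Euclidean spaces, and let $\pi_m$ be proper continuous maps of these spaces into $\mathcal D$. Assume that
\begin{itemize}
\item[(1)] $\liminf F_m(\bz_m)\ge F(y)$ along any subsequence on which $\pi_m(\bz_m)\to y$;
\item[(2)] $F_m(\bz_m^0)\to F(o)$ for some points with $\pi_m(\bz_m^0)=o$.
\end{itemize}
Then eventually $F_m$ has a local minimizer with positive value in $\pi_m^{-1}(\Omega)$.
\end{lemma}
\begin{proof}
Let $\bz_m$ minimize $F_m$ on the compact set $\pi_m^{-1}(\Omega)$. By (1) and (2), every limit point $y$ of $\pi_m(\bz_m)$ has $F(y)\le F(o)$ and so is interior to $\Omega$. Thus $\bz_m$ is eventually an interior point. By (1), $\liminf F_m(\bz_m)\ge\min_\Omega F>0$.
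\end{proof}

\subsection{Proof of Theorems \ref{low}(i) and \ref{rad}(ii)}
Let the columns of $V$ be an orthonormal basis of the range of $\Pi$, and write $\bx=V\bchi$. The unit vector $\bchi\in\R^2$ can be prescribed. Put $\bb_i=V^*\ba_i$, and define $\xi_i$ from $\bb_i$ as in Section 2.1. Take $\omega_i=w(\xi_i)$, where $w=\kappa$ on $(-\delta,\delta)$ and $w=1$ elsewhere.

Describe $\bz$ by $\bzeta=V^*\bz$ and $\tau=\|\bz-\Pi\bz\|^2$, and let $F(\bzeta,\tau)$ be the Gaussian expectation of $2f_\omega(\bz)$. Lemma \ref{basic}(c) gives condition (1) of Lemma \ref{well} for $F_m=2f_\omega$. Together with (E4), it gives condition (2) at every point with $\tau=0$.

By symmetry $\E w\,\bb\bb^*=(\E w)I$. Averaging over $\ba-\Pi\ba$ therefore gives
\begin{equation}\label{pop}
F=G(\bzeta\bzeta^*-\bchi\bchi^*)+(\E w)\Big[2\tau\big((1+\tfrac2q)\|\bzeta\|^2-1\big)+(1+\tfrac2q)\tau^2\Big].
\end{equation}
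Here, for a Hermitian $2\times2$ matrix $Y$,
\[
G(Y)=\E w\,(\bb^*Y\bb)^2=g_0\Big(\frac{Y_{11}+Y_{22}}2\Big)^2+g_1\Big(\frac{Y_{11}-Y_{22}}2\Big)^2+g_2|Y_{12}|^2,
\]
with $g_0=\E\|\bb\|^4\,\E w$, $g_1=\E\|\bb\|^4\,\E w\xi^2$ and $g_2=(g_0-g_1)/q$.

\medskip\noindent\emph{Theorem \ref{low}(i).} Take $\bchi=(1,0)$ and $\delta=c$. By \eqref{k1}, the assumption $\kappa>\kappa_1$ says that $\E w(c^2-\xi^2)>0$. Thus $g_1<c^2g_0$, and so $(g_0-g_1)^2>2qg_0g_1$. With $s_k=|\zeta_k|^2$,
\[
4G(\bzeta\bzeta^*-\bchi\bchi^*)=g_0(s_1+s_2-1)^2+g_1(s_1-s_2-1)^2+4g_2s_1s_2 .
\]
On $s_1=\tau=0$, $F$ is a strictly convex quadratic in $s_2$, with minimum at $s_*=(g_0-g_1)/(g_0+g_1)$. At this point
\[
\frac{\partial F}{\partial s_1}=\frac{(g_0-g_1)^2-2qg_0g_1}{q(g_0+g_1)}>0 .
\]
Also $s_*>(1-c^2)/(1+c^2)=(1+2/q)^{-1/2}$, so $\partial F/\partial\tau>0$ by \eqref{pop}. Hence $(0,s_*,0)$ is a strict local minimizer of $F$ in the variables $s_1,s_2,\tau\ge0$. There $F>0$ and $\dist^2(\bz,\bx)=1+s_*>1$. Apply Lemma \ref{well} with $\Omega=\{s_1+|s_2-s_*|+\tau\le\epsilon'\}$ for a small $\epsilon'>0$. \qed

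\medskip\noindent\emph{Theorem \ref{rad}(ii).} Take $\delta=\kappa^{-1/3}$. For large $\kappa$ we have $g_1\asymp1$ and $g_0\ge g_2\asymp\kappa^{2/3}$, with absolute constants. Choose $\gamma\in(0,\pi/2)$ with $\sin^2\gamma=64g_1/g_2$, and put
\[
\bchi=\big(\cos(\tfrac\pi4-\tfrac\gamma2),\ \sin(\tfrac\pi4-\tfrac\gamma2)\big),\qquad \bzeta^0=(\chi_2,\chi_1).
\]
Then $F_0:=F(\bzeta^0,0)=g_1\sin^2\gamma\asymp\kappa^{-2/3}$. Since $w\ge1$, everywhere
\[
F\ge\|\bz\bz^*-\bx\bx^*\|_F^2\ge\tfrac12\dist^2(\bz,\bx).
\]
Let $\Omega=\{|\zeta_1|\le|\zeta_2|,\ \dist^2(\bz,\bx)\le4F_0\}$, noting that the distance is a function of $(\bzeta,\tau)$. This set contains $(\bzeta^0,0)$, and $F>0$ on it because $\chi_1>\chi_2$.

On the boundary part $\dist^2=4F_0$ we have $F\ge2F_0$. On the remaining part, $|\zeta_1|^2=|\zeta_2|^2=s$. There $\|\bzeta\|^2\ge1/2$ for large $\kappa$, so the bracket in \eqref{pop} is nonnegative and
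\[
F\ge g_2\big[(s-\tfrac12)^2+(s-\tfrac12\cos\gamma)^2\big]\ge\frac{g_2(1-\cos\gamma)^2}8\ge\frac{g_2\sin^4\gamma}{32}=2F_0 .
\]
Lemma \ref{well} gives a trap within distance $2\sqrt{F_0}\le C_0\kappa^{-1/3}$. \qed

\subsection{Proof of Theorem \ref{low}(ii)}
Let $N_1,N_2$ be independent real standard normal variables. Put $w_\theta=\kappa$ if $|N_1|<\tan(\theta/2)|N_2|$ and $w_\theta=1$ otherwise. Polar coordinates give
\begin{equation}\label{wedge}
\E w_\theta N_1^2=A_\theta,\qquad\E w_\theta N_2^2=B_\theta .
\end{equation}

\emph{A bright measurement.} Write $\beta=\beta(\kappa)$, and fix $L$ with $1/\beta<qL/2<1/(\beta-\varepsilon)$. Since $\alpha\le(\beta-\varepsilon)\log n$, each $|u_i|^2$ lies in $[L\alpha,L\alpha+1]$ with probability at least $c'\alpha^{-1/2}n^{c'-1}$, for some $c'>0$. So with probability at least $1-C/m$ there is such an index. Let $k$ be the first one, and put
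\[
\be=\frac{u_k}{|u_k|}\,\frac{P\ba_k}{\|P\ba_k\|},\qquad\rho=\frac{|u_k|}{\|P\ba_k\|},\qquad\text{so that}\quad\rho\,\ba_k^*\be=u_k .
\]
Given $\ba_k$ and all the $u_i$, the variables $\ba_i^*\be$ with $i\ne k$ are independent standard Gaussians. Hence, with probability at least $1-C/m$,
\begin{equation}\label{six}
\frac1m\sum_{i\ne k}|\ba_i^*\be|^6\le C .
\end{equation}
Consider a regular sequence with these further properties. Then $n\to\infty$, and (E1) gives $\|P\ba_k\|^2\sim n$. Thus $\rho^2\sim Lm/n^2\to0$.

\emph{The weights.} Put $\omega_k=\kappa$. Over $\R$, let all other weights be $1$ and put $A=2$. Over $\CC$ we have $L\beta>1$, so we can choose $\theta$ such that $A=A_\theta$ and $B=B_\theta$ satisfy
\begin{equation}\label{choice}
\kappa L(B-2A)>(B-A)^2 .
\end{equation}
For $i\ne k$, put $\omega_i=\kappa$ if $|\re(\bar u_i\ba_i^*\be)|<\tan(\theta/2)\,|\im(\bar u_i\ba_i^*\be)|$, and $\omega_i=1$ otherwise.

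\emph{The limit.} Let $\bd=t\bx+s\be+\bd_\perp$, with $t\in\R$, $s\in\F$ and $\bd_\perp$ orthogonal to $\bx$ and $\be$. Put $\tau=\|\bd_\perp\|^2$. Then
\[
\frac{f_\omega(\bx+\rho\bd)}{\rho^2}=\frac{\kappa|u_k|^4}{2m\rho^2}\big(|1+s+\rho t|^2-1\big)^2+\frac1{2m}\sum_{i\ne k}\omega_i\big(2\re(\bar u_i\ba_i^*\bd)+\rho|\ba_i^*\bd|^2\big)^2 .
\]
The first coefficient tends to $\kappa L/2$. Apply Lemma \ref{basic}(c) to $(\bx,\be,\bd)$. Over $\CC$, the variable $\sqrt2\,\bar u\,\ba^*\be/|u|$ has limit $N_1+jN_2$, independent of $u$. The mixed terms vanish because $w_\theta$ is even in each $N_l$. By \eqref{wedge}, condition (1) of Lemma \ref{well} holds with
\[
F(s,t,\tau)=\Psi(s)+C_1t^2+C_2\tau,\qquad C_1,C_2>0,
\]
where $\Psi$ is given by \eqref{hat}. Over $\R$ the same holds without the term in $B$. By \eqref{six} and (E4), condition (2) holds wherever $t=\tau=0$.

\emph{The well.} Let $p$ be the larger root of $\kappa Lp(1-p)=A$. Over $\R$ we have $\kappa L>8=4A$, so $p\in(\frac12,1)$. Over $\CC$, put $p_0=A/(B-A)\in(0,1)$. Then \eqref{choice} reads $\kappa Lp_0(1-p_0)>A$, so $p\in(\frac12,1)$ and $p>p_0$. The point $s=-1-p$ is critical for $\Psi$. Its Hessian is diagonal, and half its entries are
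\[
\kappa L(3p^2-1)+A=\kappa L(2p-1)(1+p)>0,\qquad B-\kappa L(1-p^2)=B-A-A/p>0,
\]
the second being present only over $\CC$. Thus $(-1-p,0,0)$ is a strict local minimizer of $F$ with positive value.

Lemma \ref{well} gives a local minimizer of $f_\omega$ on $\{\im\bx^*\bz=0\}$, with positive value and within $3\rho$ of $\bx$. There $\bx^*\bz\ne0$, so by phase invariance it is a local minimizer on $\F^n$. \qed

\subsection{Spurious points away from the signal}
\begin{lemma}\label{far}
Suppose that, along a regular sequence, losses $f_\omega$ with $\omega\in[1,\kappa]^m$ have spurious points $\bz$ with $\dist(\bz,\bx)$ bounded away from zero. Then $\kappa\ge\kappa_1$.
\end{lemma}
\begin{proof}
\emph{Step 1: reduction to two dimensions.} From $\bz^*\nabla f_\omega=0$ and the Cauchy--Schwarz inequality, $\Em\omega|v|^4\le\Em\omega|u|^4=O(1)$. So $v$ is bounded in $L^4$, and $\bz$ is bounded by Lemma \ref{basic}(c). Write $\bz=\zeta_1\bx+\zeta_2\be$ with $\be\perp\bx$ a unit vector. We may assume that $(\zeta_1,\zeta_2)$ converges.

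Suppose $\zeta_2\to0$. Then $v-\zeta_1u\to0$ in $L^2$ by (E1), and hence in $L^{7/2}$. By (E4), $u$ is bounded in every $L^p$. So $\bx^*\nabla f_\omega=0$ gives $(|\zeta_1|^2-1)\zeta_1\to0$. The distance assumption forces $\zeta_1\to0$. Then $H(\bx)=-\Em\omega|u|^4+o(1)<0$, a contradiction. Thus the limit $\bzeta$ has $\zeta_2\ne0$, and $\ba^*\be$ is bounded in $L^4$.

Put $\bb_i=(\bx^*\ba_i,\be^*\ba_i)$, and consider the quadratic form $\Em\omega(\bb^*Y\bb)^2$ on Hermitian $2\times2$ matrices. Let $G_0$ be a subsequential limit of its part with $i\notin T(\be)$. There $\|\bb\|^4$ is bounded in $L^{3/2}$ by (E3) and (E4). Hence, with $\bb$ standard Gaussian on the right,
\begin{equation}\label{dom}
G_0(Y)-G_0(Y')\le\E\phi\big((\bb^*Y\bb)^2-(\bb^*Y'\bb)^2\big).
\end{equation}
Taking $Y=0$ shows that $G_0$ is positive definite. The average of $|u|^4\mathbf 1_{T(\be)}$ tends to zero. By H\"older's inequality, the part with $i\in T(\be)$ therefore tends to a nonnegative multiple of $Y_{22}^2$.

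Let $J(Y)=\det Y$, a quadratic form of signature $(1,q+1)$. We use one letter for a quadratic form and its bilinear form. Put $X=\mathrm{diag}(1,0)$ and $Z=\bzeta\bzeta^*$. Then $J(X,Y)=Y_{22}/2$, so $J(X,Z)>0$, and the full limit form is
\[
G=G_0+\nu J(X,\cdot)^2,\qquad\nu\ge0 .
\]
The restrictions of $2f_\omega$ to the span of $\bx$ and $\be$ converge coefficientwise to $\bzeta'\mapsto G(\bzeta'\bzeta'^*-X)$. So this polynomial has zero gradient and positive semidefinite Hessian at $\bzeta$.

\emph{Step 2: $G_0$ is badly conditioned.} Choose a basis $E_0,\dots,E_{q+1}$ in which
\[
J=\mathrm{diag}(1,-1,\dots,-1),\qquad G_0=\mathrm{diag}(g_0,g_1,\dots,g_{q+1}),\qquad0<g_1\le\dots\le g_{q+1}.
\]
For any $\bb$ we have $\bb^*Y\bb=2J(N,Y)$, where $N$ is the adjugate of $\bb\bb^*$. Since $J(N)=0$, we get $(\bb^*E_0\bb)^2=\sum_{k\ge1}(\bb^*E_k\bb)^2$. Therefore
\begin{equation}\label{trace}
g_0=g_1+\dots+g_{q+1}.
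\end{equation}

The matrices $Y=\bzeta\bd^*+\bd\bzeta^*$, $\bd\in\F^2$, fill the hyperplane $Z^\perp=\{Y:J(Z,Y)=0\}$. So stationarity gives a multiplier $\mu$ with
\begin{equation}\label{lag}
G(Z-X,\cdot)=-\mu J(Z,\cdot).
\end{equation}
Evaluating at $Z-X$ shows that $\mu>0$. The identity $J((\bzeta+t\bd)(\bzeta+t\bd)^*)=0$ gives $J(Y)=-2J(Z,\bd\bd^*)$. Hence the second-order condition $G(Y)+2G(Z-X,\bd\bd^*)\ge0$ says that $K=G+\mu J$ is nonnegative on $Z^\perp$.

We now count negative directions, as in the theory of local nonglobal minimizers of trust-region problems \cite{Mar}. By \eqref{lag}, $K(Z-X,\cdot)=-\mu J(X,\cdot)$. So $K(Z-X)<0$, and $Z-X$ is $K$-orthogonal to $X^\perp=\{Y:J(X,Y)=0\}$. If $K$ were negative somewhere on $X^\perp$, it would be negative definite on a plane. That plane would meet $Z^\perp$ in a nonzero vector, which is impossible. Thus $K\ge0$ on $X^\perp$, where $K=G_0+\mu J$. It follows that at most one of the diagonal entries $g_k-\mu$ is negative. By \eqref{trace},
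\begin{equation}\label{second}
q\mu\le g_0-g_1 .
\end{equation}

Put $\sigma=\nu J(X,Z)\ge0$. In the basis $(E_k)$, equation \eqref{lag} reads
\[
(g_0+\mu)Z_0=(g_0-\sigma)X_0,\qquad(g_k-\mu)Z_k=(g_k+\sigma)X_k\quad(k\ge1).
\]
Since $J(X)=J(Z)=0$ and $J(X,Z)>0$, the coordinates $X_0$ and $Z_0$ are nonzero and have the same sign. Thus $|X_0|\ge(1+\mu/g_0)|Z_0|$ and $|X_k|\le|1-\mu/g_k|\,|Z_k|$. As $X_0^2=\sum_{k\ge1}X_k^2$ and $Z_0^2=\sum_{k\ge1}Z_k^2$, some $k$ has $|1-\mu/g_k|\ge1+\mu/g_0$. This forces $\mu/g_1\ge2+\mu/g_0$. With \eqref{second} we obtain $(g_0-g_1)^2\ge2qg_0g_1$. Since $g_1<g_0$, this means $g_1\le c^2g_0$.

\emph{Step 3: the cost in weights.} We have $\det E_1=-1$, so the matrix absolute value $|E_1|$ has determinant $1$. Its $E_0$-coordinate then has modulus at least $1$, and
\[
G_0(c|E_1|)\ge c^2g_0\ge g_1=G_0(E_1).
\]
The eigenvalues of $E_1$ are proportional to $1+t$ and $-(1-t)$ for some $|t|<1$. By \eqref{dom} and rotation invariance,
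\begin{equation}\label{band}
\E\phi(R_t)\ge0,\qquad\text{where }R_t=c^2(1+t\xi)^2-(\xi+t)^2 .
\end{equation}

We show that the left side is largest at $t=0$. First, $\E R_t=\E R_0-t^2(1-c^2\E\xi^2)\le\E R_0$. Next, taking $(\xi+t)/(1+t\xi)$ as the new variable gives
\[
\E(R_t)_+=(1-t^2)^{2+q/2}\,\E\big[(c^2-\xi^2)_+(1-t\xi)^{-2-q}\big].
\]
By symmetry we may replace the last factor by its even part. With $y=t^2\xi^2$, this part is
\[
\frac{1+3y}{(1-y)^3}\le(1-y)^{-6}\quad(q=1),\qquad\frac{1+6y+y^2}{(1-y)^4}\le(1-y)^{-10}\quad(q=2).
\]
For $|\xi|\le c$, Bernoulli's inequality gives $1-y\ge(1-t^2)^{c^2}$. Also $6c^2<2$ for $q=1$ and $10c^2<2$ for $q=2$. Hence $\E(R_t)_+\le\E(R_0)_+$.

Now \eqref{band} yields $c^2-\E\xi^2+(\kappa-1)\E(c^2-\xi^2)_+\ge0$, which is $\kappa\ge\kappa_1$.
\end{proof}

\subsection{Spurious points near the signal}
\begin{lemma}\label{near}
Suppose that, along a regular sequence, losses $f_\omega$ with $\omega\in[1,\kappa]^m$ have spurious points $\bz$ with $\dist(\bz,\bx)\to0$.

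(a) If $\F=\CC$, then $\kappa\ge\kappa_0$.

(b) If $\max_i|u_i|^2\le L\alpha$ along the sequence, for a constant $L$, then $L\beta(\kappa)\ge2/q$.
\end{lemma}
\begin{proof}
Regard $\F^n$ as a real Euclidean space with inner product $\re(\bd^*\bd')$. Let $W_0$ be the range of $P$, and put $W=\R\bx\oplus W_0$. Rotate $\bz$ so that $\bh=\bz-\bx$ lies in $W$ and has norm $r=\dist(\bz,\bx)>0$. Let $S=T(\bx)\cup T(\bh/r)$. This set is small. Let $U$ be as in Lemma \ref{basic}(b).

\emph{Step 1: the measurements outside $S$ act linearly.} Let $Q$ be the symmetric real-linear operator with quadratic form
\[
Q[\bd]=\frac2m\sum_{i\notin S}\omega_i\big(\re(\bar u_i\ba_i^*\bd)\big)^2 .
\]
Its range lies in $W$, since over $\CC$ it annihilates $j\bx$. For $i\notin S$ put $\sigma_i=\max(|u_i|,|\ba_i^*\bh|/r)\le M$. For a unit $\bd$, split the sum according to whether $i\in T(\bd)$. Lemma \ref{basic}(a,b) and (E3) give
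\begin{equation}\label{split}
\frac1m\sum_{i\notin S}\sigma_i^2|\ba_i^*\bd|^2\le\frac{2M^2}\alpha+C .
\end{equation}
So $\|Q\|=O(1)$. For a unit $\bd\in W$, the Gaussian mean of $2(\re(\bar u\,\ba^*\bd))^2$ is at least $2/q$. Applying Lemma \ref{basic}(c) to a lowest eigenvector gives $Q\succeq2/q-o(1)$ on $W$.

For $i\notin S$ we have $|v_i-u_i|\le r\sigma_i$. By \eqref{split}, these indices contribute $Q[\bd]+O(r\|\bd\|^2)$ to $H(\bd)$. Moreover,
\[
\big|(|v_i|^2-|u_i|^2)v_i-2\re(\bar u_i\ba_i^*\bh)u_i\big|\le4r^2\sigma_i^3 .
\]
The full measurement matrix has norm $O(\sqrt m)$ by (E1). With (E3), it follows that these indices contribute $Q\bh+O(r^2)$ to the gradient. For $i\in S$ define
\[
\ell_i=\omega_i(|u_i|^2-|v_i|^2)/\alpha,\qquad\lambda_i=\ell_iv_i/\sqrt n .
\]
The equation $\nabla f_\omega=0$ becomes
\begin{equation}\label{force}
Q\bh=U^*\bl+O(r^2).
\end{equation}
In particular $S$ is nonempty and $\|\bl\|\asymp r$.

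\emph{Step 2: selection of one measurement.} Let $\Gamma=PQ^{-1}P$ on $W_0$, where $Q$ is inverted on $W$. By the Schur complement formula,
\begin{equation}\label{schur}
\Gamma^{-1}[\bd]=\min_{t\in\R}Q[\bd+t\bx],\qquad\bd\in W_0,
\end{equation}
and the minimizing $t$ is $O(\|\bd\|)$. Let $A$ and $B$ be the extreme eigenvalues of $\Gamma^{-1}$. Then $2/q-o(1)\le A\le B=O(1)$. Put $\gamma_\pm=\frac12(1/A\pm1/B)$, so that $\|\Gamma-\gamma_+I\|\le\gamma_-$.

Since $\|U-UP\|=\|U\bx\|\to0$, equation \eqref{force} gives $U\bh=U\Gamma PU^*\bl+o(r)$. Since $UPU^*=I+o(1)$, we obtain
\[
\|U\bh-\gamma_+\bl\|\le(\gamma_-+o(1))\|\bl\| .
\]
The same inequality must hold in some coordinate $k$ with $\lambda_k\ne0$. As $(U\bh)_k=(v_k-u_k)/\sqrt n$, this means that
\[
u_k=(1-\eta\ell_k)v_k,
\]
where $\eta$ lies in a disc with real diameter $[1/B',1/A']$, and $A'=A+o(1)$, $B'=B+o(1)$.

If $\ell_k<0$, then $\re\eta>0$ gives $|u_k|>|v_k|$, contrary to the definition of $\ell_k$. So $\ell_k>0$ and $p=|v_k|/|u_k|\in(0,1)$. Now $1<1/p=|1-\eta\ell_k|\le\max(1-\ell_k/B',\ \ell_k/A'-1)$, whence
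\begin{equation}\label{ell}
\ell_k\ge A'(1+1/p).
\end{equation}
Under the assumption of (b), $\ell_k\le\kappa L(1-p^2)$. Then \eqref{ell} gives
\begin{equation}\label{bright}
A'\le\kappa Lp(1-p).
\end{equation}
Over $\R$ this yields $2\le\kappa L/4$, which is (b). From now on $\F=\CC$.

\emph{Step 3: rotation of the selected phase.} Let $\bb\in\CC^S$ have the single nonzero entry $b_k=jv_k/|v_k|$. By \eqref{schur} there is $\bd'=PU^*\bb+t\bx$ with $t=O(1)$ and $Q[\bd']\le B+o(1)$. It satisfies $U\bd'=\bb+o(1)$. So $\bd=\bd'+U^*(UU^*)^{-1}(\bb-U\bd')$ has $U\bd=\bb$ and $Q[\bd]\le B+o(1)$. Index $k$ contributes $-\ell_k$ to $H(\bd)$, and the rest of $S$ contributes nothing. Thus $H(\bd)\ge0$ gives $\ell_k\le B+o(1)$.

Pass to limits of $A$, $B$ and $p$, keeping their names. By \eqref{ell}, $p\in(0,1]$ and
\begin{equation}\label{gap}
0<D:=A/p\le B-A .
\end{equation}

\emph{Step 4: the cost in weights.} Let $\bd_1,\bd_2\in W_0$ be real-orthonormal eigenvectors of $\Gamma^{-1}$ for its smallest and largest eigenvalue. By \eqref{schur}, $Q[\bd_1+t\bx]\to A$ for some convergent $t$, and $Q[\bd_2]\ge B-o(1)$.

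Fix $\theta\in(0,\pi/2]$ and put $R=\cot^2(\theta/2)$. Bound each summand of $Q[\bd_2]-RQ[\bd_1+t\bx]$ by means of $\phi$. The indices in the small set $T(\bd_1)\cup T(\bd_2)$ contribute $O(M^2/\alpha)$, and the other summands are bounded in $L^{3/2}$. In the Gaussian limit, $N_l=\sqrt2\re(\bar u\,\ba^*\bd_l)/|u|$ for $l=1,2$ are independent standard normal variables, independent of $u$. Therefore
\begin{equation}\label{support}
B-RA\le\E|u|^2\phi\big(N_2^2-R(N_1+\sqrt2\,t|u|)^2\big)\le\E\phi(N_2^2-RN_1^2)=B_\theta-RA_\theta .
\end{equation}
The second inequality holds because $|N_1+s|$ stochastically dominates $|N_1|$ for every real $s$. The equality follows from \eqref{wedge}.

At $\theta=\pi/2$, \eqref{gap} and \eqref{support} give $D\le2(\kappa-1)/\pi$. Since $B_\theta-A_\theta=2(\kappa-1)\sin\theta/\pi$, there is $\theta_*\in(0,\pi/2]$ with $B_{\theta_*}-A_{\theta_*}=D$. For $\theta<\theta_*$ we have $R>1$, and \eqref{support} gives
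\[
(R-1)(A-A_\theta)\ge(B-A)-(B_\theta-A_\theta)\ge0 .
\]
Hence $A\ge A_{\theta_*}$, and
\[
B_{\theta_*}-2A_{\theta_*}\ge D-A=D(1-p)\ge0 .
\]
This implies $\kappa\ge\kappa_0$, which is (a). It also gives $\beta(\kappa)\ge\kappa(1-p)/D=\kappa p(1-p)/A$. With \eqref{bright}, this is (b).
\end{proof}

\subsection{Proof of Theorems \ref{up} and \ref{rad}(i)}
Write $\beta=\beta(\kappa)$. We have $\log m=\log n+\log\alpha$, so \eqref{size} with $C$ large implies $\alpha\ge(\beta+\varepsilon/2)\log m$. Put $L=2/(q(\beta+\varepsilon/4))$. Since $\mathbb P(|u_i|^2>t)\le e^{-qt/2}$, a union bound gives $\max_i|u_i|^2\le L\alpha$ with probability at least $1-m^{-1/C}$. Impose this condition together with (E1)--(E4). As $L\beta<2/q$, Lemma \ref{near}(b) excludes spurious points with $\dist(\bz,\bx)\to0$.

\medskip\noindent\emph{Theorem \ref{up}.} For $\kappa<\kappa_1$, Lemma \ref{far} excludes all remaining sequences of spurious points. If $\F=\CC$ and $\kappa<\kappa_0$, use Lemma \ref{near}(a) in place of (b). Then only (E1)--(E4) are needed. \qed

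\medskip\noindent\emph{Theorem \ref{rad}(i).} It remains to exclude spurious points with $\bh=\bz-\bx$, $\bx^*\bh$ real, $\|\bh\|\to\varrho\in(0,r]$ and $\bx^*\bh/\|\bh\|\to t$. Put $s=\ba^*\bh$. Then $0=\re(\bh^*\nabla f_\omega)=\Em\omega\psi$, where
\[
\psi=\big(2\re(\bar us)+|s|^2\big)\big(\re(\bar us)+|s|^2\big).
\]
If $\psi<0$ then $|s|\le2|u|$, so $\psi_-\le|s|^4/8\le2|u|^4$. Lemma \ref{basic}(c) now gives
\begin{equation}\label{last}
\E\psi\le(\kappa-1)\E\psi_- .
\end{equation}
Gaussian moments show that $\E\psi/\varrho^2$ equals $1+3t^2+6\varrho t+2\varrho^2$ over $\CC$ and $2+4t^2+9\varrho t+3\varrho^2$ over $\R$. Both are at least $63/64$ when $\varrho\le1/8$.

To bound $\E\psi_-$, write $s=\varrho g$ with $g$ standard Gaussian. Given $g$, the variable $y=\re(\bar us)/|s|$ is normal with mean $t|g|$ and variance $(1-t^2)/q$. As a function of $y$, $\psi_-$ is supported on $[-|s|,-|s|/2]$ and has integral $|s|^5/24$.
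\begin{itemize}
\item If $t^2\le1/2$, the density of $y$ is at most $\sqrt{q/\pi}$. The product $\sqrt{q/\pi}\,\E|g|^5$ equals $8\sqrt2/\pi$ over $\R$ and $15\sqrt2/8$ over $\CC$, so it is less than $4$.
\item If $t^2>1/2$, the support is at distance at least $|g|/2$ from the mean. A normal density at distance $\Delta$ from its mean is at most $1/(4\Delta)$. So the density on the support is at most $1/(2|g|)$, and $\E|g|^4/2<4$. If $t^2=1$, then $\psi_-=0$.
\end{itemize}
In all cases $\E\psi_-\le\varrho^5/6$. Then \eqref{last} gives $\kappa-1\ge6\cdot\frac{63}{64}\,\varrho^{-3}>5r^{-3}$, a contradiction. \qed
\end{document}
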